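# The price of a smooth origin: sharp rates for Gaussian penalties in sparse regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Gaussian penalty $\lambda(1-e^{-\kappa\beta^2})$ of John, Vettam and Wu is smooth at the origin, and its bias term vanishes exponentially fast. We determine what these two features cost when any local minimum may be returned. The setting is linear regression with $n$ observations, normal errors of variance $\sigma^2$, and $s$ nonzero coefficients out of $p$, with $p/s$ large. The design is any standardized one with eigenvalues bounded away from zero and infinity, so $p\le n$. Under the best tuning, the worst-case squared error of the worst stationary point has order $\sigma^2\sqrt{sp}/n$, polynomially above the minimax rate. For sums of $K$ Gaussian penalties with $K+1\le\log(p/s)$, the order is $(K+1)(p/s)^{1/(K+1)}\sigma^2s/n$. Thus on the order of $\log(p/s)$ terms are necessary and sufficient for the minimax rate. We also find the rate for a general class of smooth shapes, among which faster decay of the bias term can only worsen it. The lower bounds hold for local minima and for data-dependent tuning. On an almost orthogonal design with one very large coefficient, the lower bound for Gaussian sums also holds for every iterate of gradient descent with standard step sizes, started in a prescribed box.

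## 1. Introduction

A common way to control overfitting is to add a penalty on the parameters to the loss function. Convex penalties such as Ridge (Hoerl and Kennard 1970) and Lasso (Tibshirani 1996) are easy to optimize, but they shrink even very large coefficients. SCAD (Fan and Li 2001) and MCP (Zhang 2010) avoid this bias by flattening out, and they keep the singularity of Lasso at the origin.

John, Vettam and Wu (2022) argued that the singularity can be dropped when variable selection is not the goal. One of their reasons was that it complicates the consistency theory of stationary points. They proposed the Gaussian penalty $\lambda(1-e^{-\kappa\beta^2})$. The same function is used in robust regression (Dennis and Welsch 1978) and as a smoothed $L_0$ norm (Mohimani, Babaie-Zadeh and Jutten 2009). In fixed dimension they obtained $\sqrt n$-consistency of the global minimizer, with a bias term proportional to $\beta e^{-\kappa\beta^2}$. They also suggested drawing the hyperparameter at random during training. If $\kappa$ takes $K$ values, the averaged objective is penalized by a sum of $K$ Gaussian penalties.

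In growing dimension, the benchmark for $s$-sparse coefficients is the minimax rate $\sigma^2s\log(p/s)/n$ (Donoho, Johnstone, Hoch and Stern 1992; Raskutti, Wainwright and Yu 2011). Loh and Wainwright (2015) proved that all stationary points for SCAD and MCP have squared error $O(\sigma^2s\log p/n)$, under restricted strong convexity and a side constraint. Their theory requires a nonzero slope at the origin.

The closest lower bound is that of Zhang, Wainwright and Jordan (2017), whose criterion we borrow: the statistician tunes the penalty and an adversary picks the local minimum. They constructed an ill-conditioned design on which every separable penalty has a local minimum with prediction error of order at least $n^{-1/2}$. They also treated randomly initialized local descent. When the restricted eigenvalue is bounded below, their lower bound is at most of order $\sigma^2s/n$, so it does not distinguish smooth penalties from singular ones.

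We show that the Gaussian penalty loses a polynomial factor on *every* standardized, well-conditioned design with normal errors, including orthogonal designs. For large $p/s$, the best guarantee that a sum of $K$ Gaussian penalties can give at all its stationary points has order

$$\frac{\sigma^2s}{n}\,\min_{1\le m\le K+1}m\,(p/s)^{1/m},$$

with constants independent of $K$. For $K=1$ this is $\sigma^2\sqrt{sp}/n$. When $p\asymp n$ it equals the slow rate $\sigma^2\sqrt{s/n}$, although the design is well-conditioned. For $K\asymp\log(p/s)$ it is the minimax rate, attained by an explicit penalty that is still smooth and still has an exponentially vanishing bias term.

Section 2 sets up the notation. Section 3 proves this result and its counterpart for other smooth shapes. Section 4 has two case studies, on gradient descent and on the exact constant for orthonormal designs. The final section discusses the limitations.

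## 2. Background, notation, and the penalty families

We observe $y=X\beta^*+\varepsilon$, where $X$ is a fixed $n\times p$ matrix, $\varepsilon\sim N(0,\sigma^2I)$, and $\beta^*$ vanishes outside a set $S$ of size $s\geq1$. Throughout we assume that

$$C=X^TX/n\ \text{ has unit diagonal and eigenvalues in }[\mu,\Lambda],\qquad 0<\mu\le1\le\Lambda. \tag{1}$$

Prediction error and squared Euclidean error are then equivalent up to the factors $\mu$ and $\Lambda$. We write

$$Q=p/s,\qquad \ell=\log Q,$$

and assume $\ell\ge16$. The letter $Z$ denotes a standard normal variable.

A *penalty* is an even, continuously differentiable function $\mathcal P$ that vanishes at $0$ and is nondecreasing on $[0,\infty)$. The objective is

$$\|y-X\beta\|^2+\sum_{j=1}^p\mathcal P(\beta_j). \tag{2}$$

The best guarantee available from a family $\mathcal F$ of penalties is

$$\mathcal R(\mathcal F)=\inf_{\mathcal P\in\mathcal F}\ \sup_{\|\beta^*\|_0\le s}\ \mathbb E\sup_{\hat\beta\text{ stationary for (2)}}\|\hat\beta-\beta^*\|^2 .$$

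Our main family is

$$\mathcal G_K=\Big\{\sum_{k=1}^K\lambda_k\big(1-e^{-\kappa_k\beta^2}\big):\ \lambda_k\ge0,\ \kappa_k>0\Big\}.$$

The family $\mathcal G_1$ is the Gaussian penalty with both tuning parameters free.

The proofs are written in units of the noise. Put

$$\theta=\sqrt n\beta/\sigma,\qquad \Delta=\theta-\theta^*,\qquad \xi=X^T\varepsilon/(\sigma\sqrt n)\sim N(0,C).$$

Up to an additive constant, (2) divided by $2\sigma^2$ is

$$F(\theta)=\tfrac12\Delta^TC\Delta-\xi^T\Delta+\sum_jG(\theta_j),\qquad G(x)=\frac{\mathcal P(\sigma x/\sqrt n)}{2\sigma^2}.$$

Let $g=G'$ and $h(x)=x+g(x)$. Both functions are odd, and $h(x)\ge x$ for $x\ge0$. Then

$$\partial_jF(\theta)=h(\theta_j)-v_j,\qquad v_j=\theta^*_j+\xi_j+\zeta_j,\qquad \zeta=(I-C)\Delta. \tag{3}$$

By (1), $v_j$ does not depend on $\theta_j$, and $\|\zeta\|\le\Lambda\|\Delta\|$. For a member of $\mathcal G_K$,

$$h(x)=x\,\omega(x),\qquad \omega(x)=1+\sum_{k=1}^KL_ke^{-x^2/w_k^2},\qquad L_k=\frac{\lambda_k\kappa_k}{n},\quad w_k^2=\frac{n}{\sigma^2\kappa_k}. \tag{4}$$

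The slopes $L_k\ge0$ and the widths $w_k>0$ can be chosen freely.

**Remark 1.** The rate for $K=1$ has a simple informal explanation. A null coordinate is shrunk only by the factor $1+L$, so the null coordinates cost about $p/L^2$. The width cannot be much less than $1$, or noise alone holds them outside the well of the penalty. The well can then hold a signal of size about $L$ near zero, which costs $sL^2$. The two costs balance at $\sqrt{sp}$.

## 3. Sharp Rate Results for Least Squares Linear Regression

We begin with four lemmas that reduce both bounds to properties of the scalar function $h$. The first gives the upper bounds. Let $M=1+2\Lambda/\mu$.

**Lemma 1.** *Suppose that, for some $w,D>0$, we have $h(t)\ge Dt$ on $[0,w]$ and $h(t)\ge2M\sqrt\ell$ on $[w,\infty)$. Then, with $c'$ depending only on $\mu$ and $\Lambda$,*

$$\mathbb E\sup_{\theta\text{ stationary}}\|\Delta\|^2\le c's\,\big(1+\|g\|_\infty^2+Q/D^2\big).$$

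**Proof:** Let $T(u)=\sup\{t\ge0:h(t)\le u\}$ and fix a stationary point $\theta$. Split $S^c$ into $N_1=\{j\notin S:|\theta_j|\le T(M|\xi_j|)\}$ and the remainder $N_2$. For $j\in N_2$, (3) gives

$$M|\xi_j|<|h(\theta_j)|=|\xi_j+\zeta_j|.$$

Hence $\|\xi_{N_2}\|\le\|\zeta\|/(M-1)\le\mu\|\Delta\|/2$.

Stationarity says that $(C\Delta)_j=\xi_j-g(\theta_j)$. We use this on $S\cup N_2$, noting that $\Delta_jg(\theta_j)\ge0$ on $N_2$:

$$\mu\|\Delta\|^2\le\Delta^TC\Delta\le\|\Delta\|\Big(\Lambda\|\Delta_{N_1}\|+\|\xi_S\|+\sqrt s\,\|g\|_\infty+\|\xi_{N_2}\|\Big).$$

Absorbing the last term and squaring gives

$$\|\Delta\|^2\le\frac{12}{\mu^2}\Big(\Lambda^2\sum_{j\notin S}T(M|\xi_j|)^2+\|\xi_S\|^2+s\|g\|_\infty^2\Big).$$

The right side does not depend on $\theta$. We always have $T(M|Z|)\le M|Z|$, and $T(M|Z|)\le M|Z|/D$ when $|Z|<2\sqrt\ell$. Also

$$\mathbb E\,Z^21\{|Z|\ge2\sqrt\ell\}\le e^{-\ell}\,\mathbb E\,Z^2e^{Z^2/4}=2^{3/2}/Q. \tag{5}$$

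Taking expectations completes the proof. ∎

For the lower bounds we must construct local minima when the coordinates interact. We do so by deleting an interval from the domain of the penalty and shifting the two remaining pieces vertically. The construction is related to the correspondence between thresholding rules and penalties (Antoniadis and Fan 2001; She 2009). Here we also need the resulting point to be a local minimum of the *original* objective.

**Lemma 2.** *Let $x_0\in\mathbb R$ and $u>h(x_0)$. For every $\xi$, the function $F$ has a local minimizer at which each $j$ satisfies $\theta_j>x_0$ or $v_j\le u$.*

**Proof:** The function $F$ is continuous and coercive. If $h\le u$ on $(-\infty,x_0]$, a global minimizer will do, because $v_j=h(\theta_j)$ there.

Otherwise choose $a<x_0$ with $h(a)>u$. Put

$$f(x)=x^2/2+G(x)-ux,\qquad I_-=(-\infty,a],\qquad I_+=[x_0,\infty).$$

Let $x_\pm$ minimize $f$ on $I_\pm$, and let $d$ be the function equal to the constant $f(x_\pm)$ on $I_\pm$. Then $\tilde f=f-d$ is nonnegative and vanishes at $x_\pm$. Since $f'(a)>0>f'(x_0)$, it is positive at $a$ and $x_0$, and $x_-<a<x_0<x_+$.

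Let $\theta$ minimize $F(\theta)-\sum_jd(\theta_j)$ over the closed set $(I_-\cup I_+)^p$. By (3), each $\theta_j$ minimizes $\tilde f(x)-(v_j-u)x$ over $I_-\cup I_+$. If $v_j\ge u$, then $x_+$ gives a strictly smaller value than both $a$ and $x_0$. If $v_j\le u$, then $x_-$ does.

Thus $\theta$ is an interior point. Near $\theta$ the modified objective differs from $F$ by a constant, so $\theta$ is a local minimizer of $F$. Finally, if $v_j>u$, then $x_+$ is strictly better than every smaller point, so $\theta_j\ge x_+>x_0$. ∎

The next lemma describes an event that does not involve the penalty.

**Lemma 3.** *For $b\ge1$, let $E_b$ be the event that both of the following hold.*

*(i) At least $3s/4$ indices $j\in S$ have $\xi_j\ge-b$.*

*(ii) For every integer $1\le k\le(\log p)/8$, at least $pe^{-4k}/4$ indices $j\notin S$ have $\xi_j\ge2\sqrt k$.*

*Then $\mathbb P(E_b)\ge1-2e^{-b^2/2}-9\Lambda p^{-1/2}$.*

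**Proof:** By Markov's inequality, (i) fails with probability at most $4\mathbb P(Z>b)\le2e^{-b^2/2}$.

Let $U_k$ be the count in (ii) and let $q=\mathbb P(Z\ge2\sqrt k)$. The standard bound $\mathbb P(Z\ge x)\ge x(1+x^2)^{-1}(2\pi)^{-1/2}e^{-x^2/2}$ exceeds $e^{-x^2}$ for $x\ge2$. Hence $\mathbb EU_k\ge pe^{-4k}/2$.

Expand the indicator of $[2\sqrt k,\infty)$ in orthonormal Hermite polynomials. Its coefficients $\alpha_i$ satisfy $\sum_i\alpha_i^2=q$, and Mehler's formula gives

$$\operatorname{Var}U_k=\sum_{i\ge1}\alpha_i^2\sum_{j,j'\notin S}(C_{jj'})^i .$$

The entrywise powers of $C$ satisfy $\Lambda I-C^{\circ i}=(\Lambda I-C)\circ C^{\circ(i-1)}\succeq0$, by the Schur product theorem. Therefore $\operatorname{Var}U_k\le\Lambda\,\mathbb EU_k$. Chebyshev's inequality gives $\mathbb P(U_k<\mathbb EU_k/2)\le8\Lambda e^{4k}/p$. The sum of these bounds over $k\le(\log p)/8$ is at most $9\Lambda p^{-1/2}$. ∎

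Fix $c_0\in(0,1]$. We say that a penalty *fails at level $b$* if, for some $t\in(0,b]$, one of the following holds.

**(I)** $h(t)>4b$.

**(II)** $h\le4b$ on $[0,b]$, $\ h(t)^2\le\ell/16$, and $\ Qt^2e^{-4h(t)^2}\ge c_0b^2$.

In case (I) the penalty can hold signals near zero. In case (II) noise can hold many null coordinates away from zero.

**Lemma 4.** *Let $b\ge1$, and let $\theta^*_j=-2b$ for $j\in S$. On $E_b$, every penalty that fails at level $b$ has a local minimizer with $\|\Delta\|^2\ge c_0sb^2/(500\Lambda^2)$.*

**Proof:** In case (I), apply Lemma 2 with $x_0=-t$ and $u=-4b$. Let $j\in S$ have $\xi_j\ge-b$. If $\theta_j>-t$, then $\Delta_j>b$. Otherwise $-2b+\xi_j+\zeta_j\le-4b$, so $\zeta_j\le-b$. Hence $\|\Delta\|^2+\|\zeta\|^2\ge3sb^2/4$.

In case (II), put $k=\lfloor h(t)^2\rfloor+1$. Then $k\le(\log p)/8$ and $\sqrt k>h(t)\ge t$. On $E_b$, the set $J=\{j\notin S:\xi_j\ge2\sqrt k\}$ satisfies

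$$|J|\,t^2\ge\frac{sQt^2e^{-4h(t)^2}}{4e^4}\ge\frac{c_0sb^2}{250}. \tag{6}$$

Apply Lemma 2 with $x_0=t$ and $u=\sqrt k$. For $j\in J$, either $\Delta_j>t$ or $\zeta_j\le-\sqrt k<-t$. Hence $\|\Delta\|^2+\|\zeta\|^2\ge|J|t^2$.

In both cases the claim follows from $\|\Delta\|^2+\|\zeta\|^2\le2\Lambda^2\|\Delta\|^2$. ∎

We can now prove the main result. Define

$$R_K=\min_{m\in\{1,\dots,K+1\}}mQ^{1/m}.$$

Since $e^x\ge ex$, we have $R_K\ge e\ell$. If $K+1\le\ell$, the minimum is attained at $m=K+1$.

**Proposition-1.** *There are absolute constants $c,Q_0>0$ such that the following hold under (1), for all $K\ge1$ and $Q\ge Q_0$.*

*(a) For every $S$ of size $s$ there is a vector $\beta^*$ supported on $S$ with the following property. With probability at least $1-2Q^{-c}-9\Lambda p^{-1/2}$, simultaneously for all penalties in $\mathcal G_K$, the objective (2) has a local minimizer $\hat\beta$ with*

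$$\|\hat\beta-\beta^*\|^2\ge\frac{c}{\Lambda^2}\,\frac{\sigma^2s}{n}\,R_K.$$

*(b) $\mathcal R(\mathcal G_K)\le c'\sigma^2sR_K/n$, where $c'$ depends only on $\mu$ and $\Lambda$.*

*In particular, $\mathcal R(\mathcal G_K)\asymp\sigma^2sR_K/n$ uniformly in $K$, once $Q$ exceeds a constant depending on $\Lambda$.*

**Proof:** (a) We find a level $b$, depending only on $K$ and $Q$, with $b^2\ge R_K/(1024e^4)$, at which every member of $\mathcal G_K$ fails with $c_0=1/2$. Since $R_K\ge e\ell$, we have $b\ge1$ for large $Q$, and Lemmas 3 and 4 then give the claim. In checking failure we may assume $h\le4b$ on $[0,b]$, since otherwise (I) holds. Put $m=K+1$.

*Case $m>\ell/4$.* Using the integer $\lceil\ell/4\rceil$ in the definition of $R_K$ gives $R_K\le e^4\ell/2$. Take $b=t=\sqrt\ell/16$. Then $h(t)^2\le16b^2=\ell/16$ and $Qe^{-4h(t)^2}\ge1$, so (II) holds.

*Case $m\le\ell/4$.* Define

$$r_i^2=\frac mi\,e^{-2}Q^{1/m}\quad(1\le i\le K),\qquad b=\frac{r_1}{32e}.$$

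Then $r_1\ge\dots\ge r_K\ge e$ and $b^2=mQ^{1/m}/(1024e^4)$. Since $m^K/K!\le e^m$,

$$r_1^2\prod_{i=1}^Kr_i^2=m\,\frac{m^K}{K!}\,e^{-2m}Q\le Q.$$

Set $a_{K+1}=b$, $\ a_i=a_{i+1}/r_i$ for $i=K,\dots,1$, and $a_0=0$. The last display gives $Qa_1^2\ge b^2r_1^2$. Together with the monotonicity of the $r_i$, it gives

$$r_i^{2i}\le Q,\qquad Qa_i^2\ge b^2r_i^{2i}\qquad(1\le i\le K). \tag{7}$$

There are $K+1$ disjoint intervals $(a_i,a_{i+1})$ and only $K$ widths $w_k$. Fix an interval that contains no width. We use the bound $\omega(a)\le4b/a$, valid for $0<a\le b$, at its endpoints.

If $i=0$, all widths are at least $a_1$, so $\omega(t)\le e\,\omega(a_1)\le4eb/a_1$ for every $t$. At $t=a_1/r_1$ we obtain $h(t)\le1/8$ and $Qt^2\ge b^2$. Thus (II) holds.

If $i\ge1$, take $t=a_i\sqrt{\log r_i}$, which lies in $[a_i,a_{i+1}]$. The constant term of $\omega(t)$, and each term with $w_k\ge a_{i+1}$, is at most $e$ times its value at $a_{i+1}$. Each term with $w_k\le a_i$ is at most $e^{1-t^2/a_i^2}=e/r_i$ times its value at $a_i$. Hence

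$$\omega(t)\le e\,\omega(a_{i+1})+\frac e{r_i}\,\omega(a_i)\le\frac{8eb}{a_{i+1}},\qquad h(t)\le\frac{8eb\sqrt{\log r_i}}{r_i}=\frac14\sqrt{i\log r_i}.$$

By (7), $h(t)^2\le\ell/32$ and $Qt^2e^{-4h(t)^2}\ge b^2r_i^{2i-i/4}\ge b^2$. Thus (II) holds again.

(b) Let $m\le K+1$ attain the minimum in $R_K$. Put

$$r=eQ^{1/(2m)},\qquad H=3eM\sqrt m\,r,\qquad L_k=r^k,\qquad w_k=Hr^{-k}. \tag{8}$$

Use the terms $k=1,\dots,m-1$ in (4), and give any remaining terms weight zero. With $\varphi(x)=xe^{-x^2}$,

$$g(t)=H\sum_{k=1}^{m-1}\varphi(t/w_k).$$

Since $\varphi(x)\le\min(x,1/x)$ for $x>0$ and $r\ge e$, summing two geometric series gives $\|g\|_\infty\le4H$.

For $t\ge0$ we have $h(t)\ge H\varphi(t/w_k)$ for every $0\le k\le m-1$. The case $k=0$ follows from $h(t)\ge t$. In particular, $h(t)\ge Dt$ on $[0,w_{m-1}]$ with $D=r^{m-1}/e$.

Let $\tau=\sqrt{\log r}\in[1,r]$. Then $\varphi\ge\tau/(er)$ on $[\tau/r,\tau]$. The intervals $[w_k\tau/r,\,w_k\tau]$, $0\le k\le m-1$, cover $[w_{m-1},H]$, and $h(t)\ge H$ for $t\ge H$. So, for all $t\ge w_{m-1}$,

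$$h(t)\ge\frac{H\tau}{er}=3M\sqrt{m\log r}\ge2M\sqrt\ell .$$

Lemma 1 now applies. Since $Q/D^2\le e^2Q^{1/m}$ and $H^2=9e^4M^2mQ^{1/m}$, it gives (b). ∎

**Remark 2.** Part (a) holds for all penalties on one event, so it covers cross-validation and even tuning that knows $\beta^*$. For $K+1\le\ell$ we have $R_K/\ell=e^x/x$ with $x=\ell/(K+1)$. Hence, as $Q\to\infty$ with $\mu$ and $\Lambda$ fixed, $\mathcal G_K$ attains the minimax rate if and only if $K/\ell$ stays bounded away from zero. In the original units, the construction (8) is

$$\lambda_k=\sigma^2H^2r^{-k},\qquad \kappa_k=nr^{2k}/(\sigma^2H^2).$$

It uses a geometric grid of values of $\kappa$, with weights proportional to $\kappa^{-1/2}$.

**Remark 3.** The loss comes from non-global minima. Take one Gaussian penalty with $\sup G=4\ell/\mu$ and width $w$. A global minimizer satisfies $F(\theta)\le F(\theta^*)\le4s\ell/\mu$, and therefore

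$$\frac\mu4\|\Delta\|^2\le\frac{4s\ell+\|\xi_S\|^2}{\mu}+\sum_{j\notin S}\sup_x\Big\{\xi_jx-\frac\mu4x^2-G(x)\Big\}.$$

Each supremum lies in $[0,\xi_j^2/\mu]$ and tends to $(\xi_j^2-4\ell)_+/\mu$ as $w\to0$. By (5) and dominated convergence, $\mathbb E\|\Delta\|^2=O(s\ell/\mu^2)$ for small enough $w$. Thus an analysis of the global minimizer cannot reveal the gap in Proposition-1.

One may ask whether a different shape with two tuning parameters would avoid the loss. Let $\rho$ be a fixed penalty whose derivative $\psi=\rho'$ satisfies, for some $A\ge1$,

$$\psi(1)=1,\qquad x/A\le\psi(x)\le Ax\ \text{ on }[0,1],\qquad\psi\text{ is nonincreasing on }[1,\infty). \tag{9}$$

Let $\mathcal F_\rho=\{\lambda\rho(\sqrt\kappa\,\beta):\lambda\ge0,\ \kappa>0\}$. The function $\psi$ plays the role of the bias term $\beta e^{-\kappa\beta^2}$. By monotonicity, the equation $\psi(x)^2=x\sqrt{\ell/Q}$ has a unique root $x_Q>1$. Put $\psi_Q=\psi(x_Q)\in(0,1]$ and

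$$R_\rho=\frac{\ell}{\psi_Q^2}=\frac{\sqrt{Q\ell}}{x_Q}=\frac{Q\psi_Q^2}{x_Q^2}. \tag{10}$$

**Proposition-2.** *Under (1) and (9), Proposition-1 holds with $\mathcal F_\rho$ and $R_\rho$ in place of $\mathcal G_K$ and $R_K$, with constants that may also depend on $A$. Thus, for large $Q$,*

$$\mathcal R(\mathcal F_\rho)\asymp\frac{\sigma^2s\log(p/s)}{n\,\psi(x_Q)^2}.$$

**Proof:** In noise units $g(t)=H\psi(t/w)$, where $H\ge0$ and $w>0$ are arbitrary.

For the upper bound, put $u=2M\sqrt\ell$, $w=u/x_Q$ and $H=u/\psi_Q$. On $[w,u]$ we have $g\ge H\psi_Q=u$, so $h\ge u$ on $[w,\infty)$. On $[0,w]$ we have $h(t)\ge Dt$ with $D=x_Q/(A\psi_Q)$. Also $\|g\|_\infty\le AH$. Lemma 1 and (10) give the bound.

For the lower bound, put

$$b=\sqrt{R_\rho}/20,\qquad t_1=b\psi_Q=\sqrt\ell/20,\qquad a=t_1/x_Q,$$

so that $a\le t_1\le b$. We show failure at level $b$ with $c_0=1/(2A^4)$. As before, we may assume $h\le4b$ on $[0,b]$.

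If $w\le a$, then $H\le h(w)\le4b$ and $t_1/w\ge x_Q$. Hence $h(t_1)\le t_1+4b\psi_Q=\sqrt\ell/4$, and

$$Qt_1^2e^{-4h(t_1)^2}\ge Q^{3/4}\ell/400\ge\sqrt{Q\ell}/400\ge b^2.$$

If $w>a$, then (9) gives $h(t)/t\le A^2h(a)/a\le4A^2x_Q/\psi_Q$ for $0<t\le a$. Take $t=\psi_Q/(20A^2x_Q)$, which is at most $a$. Then $h(t)\le1/5$ and $Qt^2=b^2/A^4$.

In both cases (II) holds. Since $b^2\ge\ell/400$, Lemmas 3 and 4 finish the proof. ∎

**Remark 4.** A shape satisfying (9) attains the minimax rate if and only if its bias term does *not* vanish at infinity. Indeed, if $\psi_Q$ stays bounded below as $Q\to\infty$, then $x_Q=\psi_Q^2\sqrt{Q/\ell}\to\infty$, so $\psi$ has a positive limit. The converse is immediate. Moreover, lowering $\psi$ on $[1,\infty)$ cannot increase $x_Q$, so it cannot decrease $R_\rho$. If $\psi(x)\asymp x^{-\alpha}$ at infinity, then

$$R_\rho\asymp\ell\,(Q/\ell)^{\alpha/(1+2\alpha)}.$$

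Table 1 lists some examples.

*Table 1. Best guarantee at all stationary points, for large $p/s$.*

| Shape | $\psi(x)$ for $x\ge0$, up to a constant | Order of $n\mathcal R/\sigma^2$ |
|---|---|---|
| Huber | $\min(x,1)$ | $s\ell$ |
| Cauchy | $x/(1+x^2)$ | $p^{1/3}(s\ell)^{2/3}$ |
| Geman–McClure | $x/(1+x^2)^2$ | $p^{3/7}(s\ell)^{4/7}$ |
| Gaussian | $xe^{-x^2}$ | $(ps)^{1/2}$ |
| Tukey biweight | $x(1-x^2/4)_+^2$ | $(ps\ell)^{1/2}$ |

## 4. Case studies: gradient descent and the orthonormal design

### Gradient descent with early stopping

John, Vettam and Wu trained their models by gradient descent, with random starting values, varying learning rates and early stopping. The next example shows that these devices need not avoid the lower bound. We consider gradient descent on (2) with any sequence of step sizes satisfying

$$0<\gamma_i\le\Big(2n+2\sum_k\lambda_k\kappa_k\Big)^{-1}. \tag{11}$$

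This range includes all steps up to the reciprocal of the Lipschitz constant of the gradient.

**Proposition-3.** *There are absolute constants $c,Q_0>0$ with the following property. Let $K\ge1$, $n\ge p$, $s\ge2$ and $Q\ge Q_0$, and fix a bounded box of starting values. For any sufficiently small $\delta>0$, let $C$ have unit diagonal, $C_{1j}=C_{j1}=\delta$ for $j\ge2$, and all other entries zero. Then there is an $s$-sparse $\beta^*$ such that, with probability at least $1-2Q^{-c}-19p^{-1/2}$,*

$$\|\beta^{(i)}-\beta^*\|^2\ge c\,\sigma^2sR_K/n$$

*simultaneously for all penalties in $\mathcal G_K$, all starting values in the box, all step sizes satisfying (11), and all iterations $i\ge0$.*

The example has one very large coefficient. While it is being fitted, all other coordinates are pushed to the positive side, and many of them never recover.

**Proof:** Take $b$ from the proof of Proposition-1(a), so that every member of $\mathcal G_K$ satisfies (I) or (II) with $c_0=1/2$. Choose $\Gamma\ge2b+p+1$ so that, in noise units, the box lies in $[-\Gamma,\Gamma]^p$. Let $\delta\le1/(2p\Gamma)$. The eigenvalues of $C$ lie between $1-\delta\sqrt p$ and $1+\delta\sqrt p$, so we may take $\Lambda=2$. Put

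$$S=\{1,\dots,s\},\qquad\theta_1^*=V=100\Gamma/\delta,\qquad\theta^*_2=\dots=\theta^*_s=-2b.$$

We work on $E_b\cap\{\|\xi\|_\infty\le p\}$. By Lemma 3 and Chebyshev's inequality, this event has the stated probability.

A step has the form $\theta_j^+=\theta_j-\eta h(\theta_j)+\eta v_j$, where $\eta=2n\gamma_i\le(1+\sum_kL_k)^{-1}$ and

$$v_1=V+\xi_1-\delta\sum_{j\ge2}(\theta_j-\theta_j^*),\qquad v_j=\theta_j^*+\xi_j+\delta(V-\theta_1)\quad(j\ge2).$$

Since $h'\le1+\sum_kL_k$, the map $x\mapsto x-\eta h(x)$ is nondecreasing. Therefore

$$\theta_j\ge x\ \text{ and }\ v_j\ge h(x)\quad\Longrightarrow\quad\theta_j^+\ge x. \tag{12}$$

The same implication holds with all three inequalities reversed.

*Step 1: an invariant region.* Suppose that $\theta_1\le V+1/\delta$ and $\theta_j\ge-\Gamma$ for $j\ge2$, as is true initially. Then

$$v_1\le V+p+\delta p\Gamma\le V+1/\delta,\qquad v_j\ge\theta^*_j+\xi_j-1\ge-\Gamma\quad(j\ge2). \tag{13}$$

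Since $V+1/\delta\le h(V+1/\delta)$ and $-\Gamma\ge h(-\Gamma)$, (12) shows that the region is invariant. Thus (13) holds at every iteration.

*Step 2: the initial phase.* Let $i_0$ be the first iteration with $\theta_1>V/2$. Before it, $\|\Delta\|^2\ge V^2/4\ge sb^2$, so we may assume $i_0<\infty$. By (13), a step increases $\max(\theta_1,0)$ by at most $2V\eta$. This quantity starts below $V/4$, so the values of $\eta$ used before $i_0$ sum to at least $1/8$.

During these steps, $v_j\ge\delta V/2-\Gamma=49\Gamma$ for $j\ge2$. Let $x=0$ in case (I) and $x=b$ in case (II). In either case $h\le4b\le2\Gamma$ on $(-\infty,x]$. A coordinate below $x$ therefore rises by at least $47\Gamma\eta$ per step. By (12), a coordinate at or above $x$ stays at or above $x$. Since $47\Gamma/8>\Gamma+b$, at iteration $i_0$ we have $\theta_j\ge x$ for all $j\ge2$.

*Step 3: later iterations.* In case (I), at least $3s/4-1\ge s/4$ indices $j\in S\setminus\{1\}$ have $\xi_j\ge-b$. For them (13) gives $v_j\ge-3b-1\ge-4b>h(-t)$. By (12), $\theta_j\ge-t\ge-b$ from $i_0$ onward, so $\|\Delta\|^2\ge sb^2/4$.

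In case (II), take $k$ and $J$ as in (6). For $j\in J$, (13) gives $v_j\ge2\sqrt k-1\ge\sqrt k>h(t)$. Hence $\theta_j\ge t$ from $i_0$ onward, and $\|\Delta\|^2\ge|J|t^2\ge sb^2/500$.

Since $b^2\ge R_K/(1024e^4)$, the proof is complete. ∎

### The orthonormal design

For a single Gaussian penalty and $C=I$, we can identify the constant and the optimal value of $\kappa$.

**Proposition-4.** *If $C=I$ and $p/s\to\infty$, then*

$$\mathcal R(\mathcal G_1)=\Big(\sqrt{8/e}+o(1)\Big)\frac{\sigma^2\sqrt{sp}}{n}.$$

*Every deterministic tuning that attains this constant has $\kappa\sim n/(4\sigma^2)$.*

**Proof:** The stationary equations separate as $h(\theta_j)=\theta_j^*+\xi_j$. The function $g(t)=Lte^{-t^2/w^2}$ attains its maximum $\bar g=Lw/\sqrt{2e}$ at $t_0=w/\sqrt2$. Risks below are in noise units.

*Upper bound.* Fix $w>2$, and put $L=(eQ/2)^{1/4}$ and $u=w\sqrt{\log L}$. Since $\Delta_j=\xi_j-g(\theta_j)$, a coordinate in $S$ contributes at most $(\bar g+1)^2$.

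On $[w,u]$ we have $g\ge g(u)=u$, so $h\ge u$ on $[w,\infty)$. For a null coordinate with $|\xi_j|<u$, we obtain in turn

$$|\theta_j|<w,\qquad|\theta_j|\le eu/L=o(1),\qquad|\theta_j|\le(1+o(1))|\xi_j|/L.$$

On the event $|\xi_j|\ge u$ we use $|\theta_j|\le|\xi_j|$. This contributes $O(ue^{-u^2/2})=o(L^{-2})$, because $w>2$. The risk is therefore at most $1+o(1)$ times

$$s\Big(\frac Q{L^2}+\frac{w^2L^2}{2e}\Big). \tag{14}$$

Letting $w\downarrow2$ gives the upper bound $(1+o(1))s\sqrt{8Q/e}$.

*Lower bound.* It suffices to consider sequences of tunings with worst-case risk $O(s\sqrt Q)$. Null coordinates satisfy $|\theta_j|\ge|\xi_j|/(1+L)$. They contribute at least $(p-s)/(1+L)^2$, so $L\to\infty$.

Set $\theta_j^*=h(t_0)-\sqrt{\bar g}$ for $j\in S$. If $|\xi_j|\le\sqrt{\bar g}$, the stationary equation has a root $\theta_j\le t_0$. So $S$ contributes at least

$$s\,\big(\bar g-\sqrt{\bar g}\big)_+^2\;\mathbb P\big(|Z|\le\sqrt{\bar g}\big).$$

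In particular, $Lw=O(Q^{1/4})$.

Suppose that $w\le w'<2$ along a subsequence. Fix $w''\in(w',2)$ and put $t=w''\sqrt\ell/2$. For large $Q$,

$$g(t)=Lw\,\varphi(t/w)\le O(Q^{1/4})\,\varphi(t/w')\to0.$$

Each null coordinate with $\xi_j\ge t+1$ then has a root $\theta_j\ge t$. This event has probability $Q^{-(w'')^2/8+o(1)}$. Since $(w'')^2/8<1/2$, the risk is of larger order than $s\sqrt Q$, a contradiction.

Hence $\liminf w\ge2$ and $\bar g\to\infty$. The two contributions above now sum to at least $1-o(1)$ times (14), and (14) is at least $sw\sqrt{2Q/e}$. This proves the lower bound. It also shows that attaining the constant forces $w\to2$, which by (4) means $\kappa\sim n/(4\sigma^2)$. ∎

## Conclusions and brief discussion

For sparse regression on well-conditioned designs, no tuning of the Gaussian penalty guarantees squared error below order $\sigma^2\sqrt{sp}/n$ at all local minima. No other fixed shape satisfying (9) reaches the minimax rate while keeping a vanishing bias term. The loss disappears when the penalty has enough scales. A sum of order $\log(p/s)$ Gaussian penalties attains the minimax rate at every stationary point, and $o(\log(p/s))$ terms do not suffice.

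These results have limits. They concern linear models with normal errors and $p\le n$, and make no claim about neural networks. The tunings in the upper bounds use $s$, $\sigma$ and the eigenvalue bounds. For randomized hyperparameters we analyzed the averaged objective, not the randomized iterations. Finally, good local minima exist for suitable tunings (Remark 3), and our bounds do not exclude methods designed to find them. Examples are warm starts from a consistent estimator and continuation in $\kappa$. Mohimani, Babaie-Zadeh, Gorodnitsky and Jutten (2010) analyzed continuation for a spline version of the penalty.
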